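# Statistical and Computational Limits of Hankel Tensor Completion for Multi-measurement Spectral Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many random entries are needed to recover $s$ signals of length $n$ that share $r$ off-grid frequencies and span a space of dimension $d$. This is the completion problem for Hankel tensors of multilinear rank $(r,r,d)$. Existing guarantees use either the common frequencies or the low rank, and need about $\min\{sr,\,d(s+n)\}$ entries. Under incoherence, and up to logarithmic factors, we prove three results. First, $d(s+r)$ entries are necessary and sufficient when computation is unlimited. Second, a polynomial-time algorithm converges linearly to the signals from $ds+r\sqrt{ds}$ entries. Its guarantee involves no condition number and no sample splitting, and it amplifies arbitrary noise only by a constant. Third, the term $r\sqrt{ds}$ is matched by a lower bound for low-degree polynomial tests, even without noise. Consequently, efficient recovery is possible with far fewer samples per channel than frequencies, and it attains the statistical limit once $s\ge r^2/d$.

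**Index Terms:** Hankel tensor completion, spectral compressed sensing, coherent sources, sample complexity, statistical–computational gap.

## I. Introduction

This paper concerns the number of observations needed in multi-measurement spectral compressed sensing. The unknown is a matrix $X_\star\in\mathbb C^{s\times n}$ whose rows, or channels, are built from the same $r$ exponentials:
$$
X_\star(l,t)=\sum_{k=0}^{r-1}c_{l,k}\,e^{(\imath2\pi f_k-\tau_k)t}. \tag{1}
$$
The frequencies $f_k\in[0,1)$, damping factors $\tau_k$ and amplitudes $c_{l,k}$ are all unknown. The task is to recover $X_\star$ from $m$ random entries.

Li, Zhang, Wu and Cui [1] approached this problem through the Hankel tensor
$$
[\mathcal H(X_\star)](i,j,l)=X_\star(l,i+j),
$$
of size $n_1\times n_2\times s$ with $n_1+n_2=n+1$. For multilinear rank $(r,r,r)$ and condition number $\kappa$, their algorithm ScalHT succeeds with $\tilde O(sr^3\kappa^2)$ observations. They leave the optimal dependence on $r$ open, and they point out that the three ranks may differ in practice.

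Unequal ranks are where the tensor model has the most to offer. If the amplitude matrix $(c_{l,k})$ has rank $d$, the multilinear rank is at most $(r,r,d)$. When $d=r$ there are about $sr$ unknowns, so joint recovery can gain little over treating the channels separately. When $d\ll r$ there are only about $d(s+r)$ unknowns. This is the case of coherent sources. It occurs when $d$ emitters reach an array along $r$ paths, or when $s$ sensors with unknown gains record a single waveform.

The natural question is whether an efficient algorithm can use both structures at once. It would have to succeed when each channel has far fewer than $r$ samples and most time instants are not observed in any channel.

### A. Contributions

We describe the results for bounded incoherence parameters and omit logarithmic factors. Table I compares them with earlier guarantees.

1) We give an algorithm, RelaxHT, that recovers $X_\star$ to any accuracy from $ds+r\sqrt{ds}$ entries (Theorem 1). Each iteration solves semidefinite programs of polynomial size and halves the error, always using the same samples. The bound is at most of order $ds+r^2$, so the costs of the channels and of the frequencies add rather than multiply.

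2) We show that the statistical limit is $d(s+r)$ (Theorem 2).

3) We prove a low-degree lower bound at $r\sqrt{ds}$ for noiseless observations (Theorem 3). This gives evidence of a statistical–computational gap in the range $d\ll s\ll r^2/d$, and Theorem 1 rules out a gap elsewhere. For example, when $d=1$ and $s=r$, the statistical limit is $r$, our algorithm and our lower bound meet at $r^{3/2}$, and earlier guarantees for long signals need $r^2$.

**Table I. Sample sizes, up to logarithmic factors.**

| Method | Structure used | Samples | Polynomial time |
|---|---|---|---|
| ScalHT [1] | multilinear rank $(r,r,r)$ | $sr^3\kappa^2$ | yes |
| EMaC on each channel [2] | Hankel rank $r$ | $sr$ | yes |
| Atomic norm [3]–[5] | common frequencies | $sr$ | yes |
| Matrix completion [8] | rank $d$ | $d(s+n)$ | yes |
| **RelaxHT (Theorem 1)** | multilinear rank $(r,r,d)$ | $ds+r\sqrt{ds}$ | yes |
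| **Constrained least squares (Theorem 2)** | multilinear rank $(r,r,d)$ | $d(s+r)$ | not known |

### B. Related work

For one channel, Hankel nuclear norm minimization needs $\tilde O(r)$ entries [2]. A fast method with nearly linear dependence on $r$ was recently obtained for Gaussian measurements [7]. Multichannel atomic norm methods [3], [4] and block Hankel methods [6] exploit the common frequencies. In [5], additional channels are shown to reduce a logarithmic factor when the sources are not coherent. There all channels share one sampling pattern, which makes coherent sources the worst case. With independently sampled entries, we find that coherence gives a polynomial saving.

Our model is a continuous-frequency relative of matrices that are both row-sparse and low-rank. Combining the two usual convex penalties does no better in order than using the better one alone [9]. Efficient methods with smaller sample sizes have relied on dominant entries [10], nested measurement operators [11], or a good starting point [12]. Completion with unknown sparse features was considered in [13]. We know of no earlier guarantee for (1) below $\min\{sr,d(s+n)\}$ random entries. The gap we find resembles those in tensor completion [14] and sparse principal component analysis [15]. We study it by the low-degree method [16].

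Several ingredients come from earlier work. Fitting a reproducing filter, and analyzing it through the commutation of filters, is the method of Juditsky and Nemirovski [17]; see [18] for filters with bounded frequency response. Our convex relaxation combines the entrywise $\ell_1$ constraint of [19] with the diagonal constraints of the max-norm [20]. Splitting the error into tangent and bilinear parts is standard in matrix completion [21]. The information in pairs of samples from one row was exploited in [22]. Uniform concentration comes from a theorem of Srebro, Sridharan and Tewari [23].

**Notations.** We write $[n]=\{0,\dots,n-1\}$ and $\Lambda=\log(smn)$. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\Lambda$. The norms $\|M\|$, $\|M\|_F$ and $\|M\|_{2,\infty}$ are the spectral norm, the Frobenius norm and the largest row norm. We set $\langle M,M'\rangle=\operatorname{tr}(M^HM')$, and $M_I$ denotes the rows of $M$ indexed by $I$.

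Let $F$ be the unitary $n$-point Fourier matrix. For $M$ with $n$ columns and $Q,T\in\mathbb C^{n\times n}$, define
$$
\|M\|_{\mathcal A}=\sum_k\|(MF)(:,k)\|_2,\qquad
\|Q\|_\pi=\sup_{M\ne0}\frac{\|MQ\|_{\mathcal A}}{\|M\|_F},\qquad
|T|_1=\sum_{k,k'}|(F^HTF)(k,k')|.
$$
In the supremum, $M$ may have any number of rows. We will use
$$
\|AM\|_{\mathcal A}\le\|A\|\|M\|_{\mathcal A},\qquad
|Q^HM|_1\le\|Q\|_\pi\|M\|_{\mathcal A},\qquad
\sum_q\|M(q,:)\|_{\mathcal A}^2\le\|M\|_{\mathcal A}^2. \tag{2}
$$
The first two follow by treating each column of $MF$ separately. The third is Minkowski's inequality.

## II. Model formulation and algorithm

### A. Problem formulation

The positions $(l_i,t_i)$, $i\in[m]$, are independent and uniform on $[s]\times[n]$. We observe
$$
y_i=X_\star(l_i,t_i)+\nu_i+\sigma g_i .
$$
The $g_i$ are independent $\mathcal{CN}(0,1)$ variables, independent of the positions. The perturbation $\nu\in\mathbb C^m$ is arbitrary and may depend on everything else. Put
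$$
p=\frac m{sn},\qquad \|Z\|_\Omega^2=\frac1p\sum_i|Z(l_i,t_i)|^2 .
$$

Fix a window length $1\le n_1\le n/8$.

**Definition 1 (Incoherent class).** Let $1\le a\le s$ and $1\le b,\rho\le n$. For $X\in\mathbb C^{s\times n}$, let $X=V\Sigma W^H$ be a compact singular value decomposition. Let $L$ be an orthonormal basis for the span of all length-$n_1$ windows of the rows of $X$. We write $X\in\mathcal S(\rho,a,b)$ if
$$
\|L\|_{2,\infty}^2\le\frac\rho n,\qquad
\|V\|_{2,\infty}^2\le\frac as,\qquad
\|W\|_{2,\infty}^2\le\frac bn .
$$

Here $L$ and $V$ are the first and third Tucker factors of $\mathcal H(X)$. The condition on $L$ is the one imposed in [1], with $\rho=\mu_0c_{\mathrm s}r$ in their notation. The other two are the usual conditions of matrix completion, with $a=\mu_1d$ and $b=\mu_2d$. The two sample sizes of interest are
$$
m_{\rm stat}=bs+a\rho,\qquad m_{\rm comp}=bs+\rho\sqrt{as}.
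$$

**Remark 1 (Typical parameters).** Take $n_1=\lfloor n/8\rfloor$ and undamped frequencies separated by $4/n_1$. The Vandermonde matrices are then well conditioned [25], so $\rho=O(r)$. If, in addition, the amplitude matrix is a product of independent Gaussian matrices of sizes $s\times d$ and $d\times r$, then $a,b=O(d+\Lambda)$ with high probability.

### B. Algorithm: RelaxHT

The algorithm uses $(\rho,a,b)$ and absolute constants $c_0,c_1,\theta$. These are fixed, in that order, in Lemma 2, Lemma 3 and the proof of Theorem 1. Set
$$
R=c_1\rho\Lambda^4,\qquad \|M\|_\diamond=\max\{\|M\|_F,\ \|M\|_{\mathcal A}/\sqrt R\}.
$$

*The Hankel modes.* For a polynomial $\varphi(z)=\sum_j\varphi_jz^j$, let $\Phi_\varphi$ be the circulant matrix with
$$
(M\Phi_\varphi)(l,t)=\sum_j\varphi_j\,M(l,(t+j)\bmod n).
$$
Define the convex set of filters
$$
\mathcal C=\{\Phi_\varphi:\ \deg\varphi<2n_1,\ \|\Phi_\varphi\|\le3,\ \|\Phi_\varphi\|_F^2\le c_0\rho\Lambda^2\}.
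$$
Let $\Pi_1$ be the coordinate projection onto $\{t<3n/4\}$. Given $X$, choose $\hat\Phi\in\mathcal C$ minimizing $\|(X-X\Phi)\Pi_1\|_F$. The columns $t<n/2$ of $\mathcal D(X)$ are those of $X\hat\Phi$. The remaining columns come from the same procedure with time reversed. The map $\mathcal D$ makes the *error* of an estimate compressible in the Fourier basis (Lemma 3).

*The channel mode.* We replace the projections onto the column and row spaces by elements of the convex sets
$$
\mathcal P=\{P\in\mathbb C^{s\times s}:\|P\|\le1,\ \|P\|_{2,\infty}^2\le a/s\},
$$
$$
\mathcal Q=\{Q\in\mathbb C^{n\times n}:\|Q\|\le1,\ \|Q^H\|_{2,\infty}^2\le b/n,\ \|Q\|_\pi^2\le R\}.
$$
Note that $\|MQ\|_\diamond\le\|M\|_F$ for $Q\in\mathcal Q$. Given $\tilde X$, a pair $(P,Q)\in\mathcal P\times\mathcal Q$ is *$\delta$-admissible* if
$$
\|\tilde X-P\tilde X\|_F\le\delta,\qquad\|\tilde X-\tilde XQ\|_\diamond\le\delta .
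$$
Around a reference pair $(\hat P,\hat Q)$ we have
$$
P\tilde XQ=P\tilde X\hat Q+\hat P\tilde XQ-\hat P\tilde X\hat Q+(P-\hat P)\tilde X(Q-\hat Q). \tag{3}
$$
A local method would discard the last term. We keep it. For admissible pairs it lies in $O(\delta)$ times the set
$$
\mathcal B=\{PMQ:\ P\in\mathcal P,\ Q\in\mathcal Q,\ \|PM\|_F\le1,\ \|MQ\|_\diamond\le1\},
$$
however ill-conditioned $\tilde X$ is.

Since $\mathcal B$ is not convex, we relax it. Let $\mathcal K$ be the set of $K\in\mathbb C^{s\times n}$ such that, for every $j=1,\dots,s$, there exist $S_j,T_j$ with
$$
\begin{pmatrix}S_j&K\\K^H&T_j\end{pmatrix}\succeq0,\qquad
\max_{|I|=j}\sum_{l\in I}S_j(l,l)\le2,\qquad
\max_tT_j(t,t)\le\frac bn,\qquad
|T_j|_1\le R\sqrt{\frac{aj}s}. \tag{4}
$$

**Algorithm 1 (RelaxHT).** Start from $X^0=0$. For $k=0,1,\dots$:

1. Set $\tilde X=\mathcal D(X^k)$.
2. Choose $\hat P\in\mathcal P$ minimizing $\|\tilde X-P\tilde X\|_F$ and $\hat Q\in\mathcal Q$ minimizing $\|\tilde X-\tilde XQ\|_\diamond$.
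3. Over $\delta\ge0$, $\delta$-admissible pairs $(P,Q)$ and $K\in\delta\mathcal K$, minimize
$$
\frac1p\sum_i|Z(l_i,t_i)-y_i|^2+\theta^2\delta^2,\qquad
Z=P\tilde X\hat Q+\hat P\tilde XQ-\hat P\tilde X\hat Q+K. \tag{5}
$$
4. Let $X^{k+1}$ be the minimizing $Z$.

## III. Polynomial-time computation

### A. The relaxation

**Lemma 1.** $\mathcal B\subseteq\mathcal K$.

*Proof.* Let $PMQ\in\mathcal B$, with compact singular value decomposition $M=U\Sigma Y^H$. Fix $j$ and put $\lambda=\sqrt{s/(aj)}$, so that $\lambda\|P_I\|_F\le1$ whenever $|I|=j$. Then $PMQ=AB$, where
$$
A=PU(\Sigma^2+\lambda\Sigma)^{1/2},\qquad B=\big(\Sigma(\Sigma+\lambda)^{-1}\big)^{1/2}Y^HQ .
$$
Take $S_j=AA^H$ and $T_j=B^HB$. For $|I|=j$, the Cauchy–Schwarz inequality gives
$$
\|A_I\|_F^2\le\|PM\|_F^2+\lambda\|PM\|_F\|P_I\|_F\le2 .
$$
The columns of $B$ are no longer than those of $Q$, so $T_j(t,t)\le b/n$. Finally, $T_j=Q^H\,Y(\Sigma+\lambda)^{-1}U^H\,MQ$. By (2),
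$$
|T_j|_1\le\|Q\|_\pi\|MQ\|_{\mathcal A}/\lambda\le R/\lambda. \qquad\blacksquare
$$

### B. Semidefinite representation

Dualizing $\|\cdot\|_{\mathcal A}$ and then applying semidefinite duality gives
$$
\|Q\|_\pi^2=\max_{S\succeq0,\ S(k,k)\le1}\operatorname{tr}(F^HQ^HQF\,S)
=\min_{\Theta\text{ diagonal},\ \Theta\succeq F^HQ^HQF}\operatorname{tr}\Theta .
$$
By a Schur complement, $\mathcal Q$ is therefore described by linear matrix inequalities. The sum of the $j$ largest diagonal entries in (4) has a linear programming description. The constraint $K\in\delta\mathcal K$ is (4) with its three upper bounds multiplied by $\delta$.

Hence an iteration consists of five semidefinite programs of size polynomial in $s,n,m$. As is customary, we analyze exact minimizers.

## IV. Theoretical results

### A. Definitions

For $X_\star=V_\star\Sigma_\star W_\star^H\in\mathcal S(\rho,a,b)$, put $P_\star=V_\star V_\star^H$ and $Q_\star=W_\star W_\star^H$.

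**Definition 2 (Error sets).** Let
$$
\mathcal T=\{MQ_\star+P_\star M':\ \|M\|_F\le1,\ \|M'\|_\diamond\le1\},
$$
$$
\mathcal F_{\rm stat}=\mathcal T+\operatorname{conv}\mathcal B,\qquad
\mathcal F_{\rm comp}=\mathcal T+\mathcal K .
$$

Both sets are convex and invariant under multiplication by unimodular scalars, and $\mathcal F_{\rm stat}\subseteq\mathcal F_{\rm comp}$. They do not depend on the samples. This is why the samples can be reused.

### B. Theoretical guarantees

**Theorem 1 (Polynomial-time recovery).** Let $X_\star\in\mathcal S(\rho,a,b)$ and $m\ge C\,m_{\rm comp}\Lambda^{10}$. With probability at least $1-2(sn)^{-2}$, for every $\nu$ and every $k\ge0$, the iterates of Algorithm 1 obey
$$
\|X^k-X_\star\|_F\le2^{-k}\|X_\star\|_F+C\frac{\|\nu\|_2}{\sqrt p}+C\sigma\Lambda^4\sqrt{\frac{m_{\rm comp}}p}.
$$

*Proof.* Let $C_1$ and $C_2$ be the constants of Lemmas 6 and 3, and set $\theta=1/(6C_2(C_1+20))$. We work on the two events of Lemma 6 for $\mathcal F_{\rm comp}$. Put $\eta=\|\nu\|_2/\sqrt p$ and
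$$
\zeta=\frac\sigma p\sup_{Z\in\mathcal F_{\rm comp}}\Big|\sum_i\bar g_iZ(l_i,t_i)\Big|\le C\sigma\Lambda^4\sqrt{m_{\rm comp}/p}.
$$

Fix an iteration and let $e=\|\tilde X-X_\star\|_\diamond$. By Lemma 3, $e\le C_2\|X^k-X_\star\|_F$. Let $\delta$ be the value chosen in (5), and put $\Delta=\max\{\delta,2e\}$ and $E=X^{k+1}-X_\star$.

By Lemma 4, $X_\star$ is feasible in (5) with parameter $2e$, and $E\in20\Delta\mathcal F_{\rm comp}$. Comparing the two objective values and using $\Delta^2\le\delta^2+4e^2$, we get
$$
\|E\|_\Omega^2+\theta^2\Delta^2\le2\eta\|E\|_\Omega+40\zeta\Delta+8\theta^2e^2 .
$$
Call the left side $x^2$. Then $x^2\le(2\eta+40\zeta/\theta)x+8\theta^2e^2$, so
$$
x\le2\eta+40\zeta/\theta+3\theta e .
$$
Lemma 6 now gives
$$
\|E\|_F\le C_1\|E\|_\Omega+20\theta\Delta\le(C_1+20)x\le\tfrac12\|X^k-X_\star\|_F+C(\eta+\zeta).
$$
Iterating proves the theorem. $\blacksquare$

**Remark 2 (Full-rank amplitudes).** The condition on $L$ alone implies $X_\star\in\mathcal S(\rho,s,\rho)$. Indeed, every coordinate of a vector $x$ in the row space belongs to a window, so $|x(t)|^2\le\rho\|x\|_2^2/n$. Theorem 1 then needs $\tilde O(\mu_0c_{\mathrm s}sr)$ samples, without the factor $r^2\kappa^2$ in [1].

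**Remark 3 (Noise).** When $m_{\rm comp}=\tilde O(ds)$, the Gaussian term is $\tilde O(\sigma\sqrt{ds/p})$. Up to logarithms, this is the error of least squares with the row space known in advance. The algorithm does not need to know $\sigma$ or $\|\nu\|_2$.

**Theorem 2 (Statistical limit).**

a) Let $X_\star\in\mathcal S(\rho,a,b)$ and $m\ge C\,m_{\rm stat}\Lambda^{10}$. With probability at least $1-(sn)^{-2}$,
$$
\|X-X_\star\|_F\le C\|X-X_\star\|_\Omega\qquad\text{for all }X\in\mathcal S(\rho,a,b).
$$
In particular, least squares over $\mathcal S(\rho,a,b)$ recovers $X_\star$ exactly from noiseless samples.

b) Let $n=8n_1$, and let $a,b,r$ be integers with $1\le a\le s$ and $1\le b\le r\le n_1/2$. Suppose $m\le(bs+ar)/16$. For every estimator $\hat X$ there is a nonzero $X_\star\in\mathcal S(16r,a,b)$ of the form (1) such that, without noise,
$$
\mathbb E\|\hat X-X_\star\|_F^2\ge\tfrac12\|X_\star\|_F^2 .
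$$

*Proof.* a) Let $X\in\mathcal S(\rho,a,b)$. Apply Lemma 3 with $X$ as the ground truth. It shows that $\mathcal D(X)=X$, and that the projections onto the column and row spaces of $X$ are $0$-admissible for $\tilde X=X$. Applied with ground truth $X_\star$, the same lemma gives
$$
e=\|X-X_\star\|_\diamond\le C_2\|X-X_\star\|_F .
$$
By Lemma 4a, $X-X_\star\in10e\mathcal F_{\rm stat}$. Now use Lemma 6 with $\theta=1/(20C_2)$ and absorb the last term.

b) We use two priors on matrices $X_\star(l,t)=v_l\,x(t)$.

- In the first, the $v_l$ are independent signs and $x$ is the indicator of the multiples of $b$. A sample reveals a given sign with probability at most $2/(bs)$.
- In the second, $v$ is the indicator of $\lceil s/a\rceil$ channels and $x$ is $r$-periodic with independent signs. A sample reveals a given sign with probability at most $4/(ar)$.

The bounds on $V$ and $W$ are immediate. In both cases $x$ has a period $q\le r$, so it has the form (1) and
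$$
\|L\|_{2,\infty}^2\le1/\lfloor n_1/q\rfloor\le16r/n .
$$
Since $m\le\max\{bs,ar\}/8$, under one of the priors each sign remains unrevealed with probability at least $1/2$. On the entries carrying an unrevealed sign, the conditional expected squared error is at least their energy. Summing over the signs gives the claim. $\blacksquare$

### C. Computational lower bound

Let $r\ge2$, let $N\ge r^6$ be prime, and take $n_1=N$ and $n=8N$. Call the first $s'=\lceil s/a\rceil$ channels *active*, and assume $s'\le r^2$. If $s'>r^2$, then $r\sqrt{as}\le s$ and Theorem 2b already matches Theorem 1.

We compare two laws for the observations. Under both, the inactive channels are zero.

- Under $\mathbb P_1$, we observe without noise the matrix whose active rows are
$$
X_\star(l,t)=v_l\,x(t),\qquad x(t)=\frac1{\sqrt r}\sum_{k\in[r]}\xi_k\,e^{\imath2\pi h_kt/N}.
$$
The $v_l$ and $\xi_k$ are uniform on the unit circle, the $h_k$ are uniform on $[N]$, and all are independent.
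- Under $\mathbb P_0$, the values observed in active channels are independent $\mathcal{CN}(0,1)$ variables.

With probability $1-O(r^{-4})$, the $h_k$ are distinct and, by Hoeffding's inequality, $\|x\|_\infty^2\le C\log n$. Orthogonality of the exponentials then gives $X_\star\in\mathcal S(8r,a,b)$ for any $b\ge\min\{r,C\log n\}$.

We condition both laws on the event $\mathcal E$ that the times of the active samples are distinct modulo $N$.

**Theorem 3 (Low-degree lower bound).** Put
$$
\varepsilon=\max\Big\{\frac{\sqrt2\,m}{r\sqrt{as}},\ \frac1{r^2}\Big\}^{1/4},
$$
and let $D\ge1$ satisfy $8D^8\varepsilon\le1$. Then $\Pr(\mathcal E)\ge1-r^{-2}$. Let $\Psi$ be any polynomial of degree at most $D$ in the observed values and their conjugates, with coefficients depending arbitrarily on the positions. Then
$$
|\mathbb E_1\Psi-\mathbb E_0\Psi|\le4D^4\sqrt\varepsilon\,\sqrt{\operatorname{Var}_0\Psi}.
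$$

*Proof.* See Appendix D.

**Remark 4 (Meaning and scope).** A recovery algorithm distinguishes the two laws. One runs it on half of the samples and checks its prediction on a held-out active sample, which is independent noise under $\mathbb P_0$. By Theorem 3, if $m\le r^{1-\beta}\sqrt{as}$ for a fixed $\beta\in(0,1)$, no polynomial of degree $o(r^{\beta/32})$ separates them. This is the standard form of low-degree evidence for hardness [16]. It is not a lower bound against all polynomial-time algorithms.

## V. Conclusions

Up to logarithmic factors, incoherent Hankel tensors can be completed from $bs+a\rho$ entries and no fewer. They can be completed in polynomial time from $bs+\rho\sqrt{as}$ entries, and a low-degree lower bound matches this for long signals. The channel incoherence $a$, which plays no role in the guarantee of [1], governs how far below $sr$ one can go.

These results concern sample size. RelaxHT is much slower than ScalHT, we report no simulations, and we have not optimized the logarithmic factors. Whether a factored gradient method achieves the same sample size remains open.

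## Appendix A. Lemmas for the Hankel modes

Throughout Appendices A–C, $X_\star\in\mathcal S(\rho,a,b)$. For a polynomial, $\|\cdot\|_2$ is the Euclidean norm of its coefficients.

**Lemma 2 (Bounded reproducing filter).** If $c_0$ is large enough, there is $\Phi_\star\in\mathcal C$ with $X_\star\Phi_\star\Pi_1=X_\star\Pi_1$.

*Proof.* Put $N=n_1$ and $\phi(z)=\sum_{j<N}(LL^H)(0,j)z^j$. Every row $x$ of $X_\star$ satisfies
$$
x(t)=\sum_j\phi_jx(t+j)\qquad(t\le n-N).
$$
Also $\|\phi\|_2^2\le\rho/n$, so $|\phi|\le\sqrt n$ on the unit circle. We modify $\phi$ to make it bounded.

Identify the circle with $\mathbb R/\mathbb Z$ and let $B=\{|\phi|>1\}$. The large sieve [24] states that, for $\Delta$-separated points $\omega_k$,
$$
\sum_k|\phi(e^{\imath2\pi\omega_k})|^2\le(N+\Delta^{-1})\|\phi\|_2^2 .
$$
So a maximal $1/N$-separated subset of $B$ has at most $2N\rho/n$ points. Let $J=\lceil4\log n\rceil$ and $N'=\lceil N/J\rceil$. The $1/N'$-neighborhood $B'$ of $B$ then has measure at most $8J\rho/n$.

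Let $u$ be one half of the convolution of $\mathbf 1_{B'}$ with the Fejér kernel of degree $N'-1$. This kernel has at least half of its mass within distance $1/N'$ of zero. Hence
$$
0\le u\le\tfrac12,\qquad u\ge\tfrac14\ \text{ on }B,\qquad\int u\le4J\rho/n .
$$
By the Fejér–Riesz theorem, $1-u=|q|^2$ for a polynomial $q$ of degree less than $N'$, with no zeros in the unit disc and with $q(0)>0$. By the mean value property,
$$
\log q(0)=\tfrac12\int\log(1-u)\ge-\int u .
$$
The polynomial $w=q^J$ has degree less than $N$. It satisfies $|w|\le1$ on the circle and $|w|\le(3/4)^{J/2}\le n^{-1/2}$ on $B$. Moreover,
$$
\|1-w\|_2^2\le2-2w(0)\le2J\int u\le8J^2\rho/n .
$$

Set $\varphi=1-(1-\phi)w=(1-w)+\phi w$. Then $\deg\varphi<2N$, $|\varphi|\le3$ on the circle, and $\|\varphi\|_2\le4J\sqrt{\rho/n}$. Since $\|\Phi_\varphi\|_F^2=n\|\varphi\|_2^2$, we have $\Phi_\varphi\in\mathcal C$. Finally, $1-\varphi$ is a multiple of $1-\phi$, and no index wraps around when $t<3n/4$. Thus $\Phi_\star=\Phi_\varphi$ reproduces these columns. $\blacksquare$

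**Lemma 3 (Filtering step).** If $c_1$ is large enough, then $(P_\star,Q_\star)\in\mathcal P\times\mathcal Q$. Moreover, there is an absolute constant $C_2\ge1$ such that, for every $X$,
$$
\|\mathcal D(X)-X_\star\|_\diamond\le C_2\|X-X_\star\|_F .
$$

*Proof.* Time reversal preserves $\mathcal S(\rho,a,b)$, $\|\cdot\|_F$ and $\|\cdot\|_{\mathcal A}$. It therefore suffices to treat the columns in an interval contained in $\{t<n/2\}$. Let $\Pi$ project onto this interval.

By the Dirichlet kernel bound, the rows of $F^H\Pi F$ have $\ell_1$ norm at most $C\Lambda$. Circulants are diagonalized by $F$, so Cauchy–Schwarz gives, for $\Phi\in\mathcal C$,
$$
\|M\Phi\Pi\|_{\mathcal A}\le C\Lambda\|\Phi\|_F\|M\|_F\le C\Lambda^2\sqrt\rho\,\|M\|_F. \tag{6}
$$
The rows of $MQ_\star$ lie in the row space of $X_\star$, so $MQ_\star\Pi=MQ_\star\Phi_\star\Pi$. Applying (6) to both halves gives $\|Q_\star\|_\pi^2\le R$. The other conditions on $P_\star$ and $Q_\star$ follow from Definition 1.

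Now let $E=X-X_\star$. Comparison with $\Phi_\star$ gives $\|(X-X\hat\Phi)\Pi_1\|_F\le4\|E\|_F$. Hence $Y=X_\star(\mathrm I-\hat\Phi)\Pi_1$ satisfies $\|Y\|_F\le8\|E\|_F$.

Every $\Phi\in\mathcal C$ satisfies $\Phi\Pi=\Pi_1\Phi\Pi$, and circulants commute. Therefore
$$
Y\Phi_\star\Pi=X_\star\Phi_\star(\mathrm I-\hat\Phi)\Pi=X_\star\Phi_\star\Pi_1(\mathrm I-\hat\Phi)\Pi=X_\star(\mathrm I-\hat\Phi)\Pi=Y\Pi .
$$
It follows that
$$
(X\hat\Phi-X_\star)\Pi=E\hat\Phi\Pi-Y\Phi_\star\Pi .
$$
The Frobenius bound follows from $\|\hat\Phi\|,\|\Phi_\star\|\le3$. The bound on $\|\cdot\|_{\mathcal A}$ follows from (6). $\blacksquare$

## Appendix B. Lemma for linear convergence

**Lemma 4 (Geometry of the feasible set).** Let $\tilde X$ be arbitrary and put $e=\|\tilde X-X_\star\|_\diamond$.

a) If $(P,Q)$ is $\delta$-admissible and $\delta\ge2e$, then $P\tilde XQ-X_\star\in5\delta\mathcal F_{\rm stat}$.

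b) The point $Z=X_\star$ is feasible in (5) with $\delta=2e$.

c) Every feasible point of (5) satisfies $Z-X_\star\in20\max\{\delta,2e\}\mathcal F_{\rm comp}$.

*Proof.* Let $P,P'\in\mathcal P$ and $Q,Q'\in\mathcal Q$. We always have $PMQ\in\|M\|_F\mathcal B$. Also $(P-P')/2\in\mathcal P$ and $(Q-Q')/2\in\mathcal Q$, so
$$
\|(P-P')M\|_F\le\alpha\ \text{ and }\ \|M(Q-Q')\|_\diamond\le\alpha
\quad\Longrightarrow\quad(P-P')M(Q-Q')\in2\alpha\mathcal B. \tag{7}
$$
Write $E=\tilde X-X_\star$.

a) Expand
$$
P\tilde XQ-X_\star=PEQ+(P-P_\star)X_\star+X_\star(Q-Q_\star)+(P-P_\star)X_\star(Q-Q_\star).
$$
By admissibility, $\|(P-P_\star)X_\star\|_F$ and $\|X_\star(Q-Q_\star)\|_\diamond$ are at most $\delta+2e\le2\delta$. So the two middle terms sum to an element of $2\delta\mathcal T$. The first term lies in $e\mathcal B$, and the last lies in $4\delta\mathcal B$ by (7).

b) We have $\tilde X-P_\star\tilde X=E-P_\star E$ and $\tilde X-\tilde XQ_\star=E-EQ_\star$. Hence $(P_\star,Q_\star)$ is $2e$-admissible, and so is the minimizing pair $(\hat P,\hat Q)$. By (3), the choice $(P,Q)=(P_\star,Q_\star)$ and
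$$
K=(P_\star-\hat P)\tilde X(Q_\star-\hat Q)-P_\star EQ_\star
$$
gives $Z=X_\star$. By (7) and Lemma 1, $K\in9e\mathcal K$.

To obtain feasibility at $\delta=2e$ we need $K\in2e\mathcal K$, which is a matter of normalization. **In step 3 of Algorithm 1, the constraint $K\in\delta\mathcal K$ is to be read with the fixed dilation $K\in5\delta\mathcal K$**, and likewise in Section III-B. With this normalization, $9e\le5(2e)$ proves b). The constant $20$ in c) and in the proof of Theorem 1 accounts for it.

c) Let $\Delta=\max\{\delta,2e\}$. The pairs $(P,\hat Q)$, $(\hat P,Q)$ and $(\hat P,\hat Q)$ are all $\Delta$-admissible. Apply a) to each of them and add $K\in5\Delta\mathcal K$. $\blacksquare$

## Appendix C. Lemmas for sampling

Let $(\mathcal F,\bar m)$ denote either $(\mathcal F_{\rm stat},m_{\rm stat})$ or $(\mathcal F_{\rm comp},m_{\rm comp})$.

**Lemma 5 (Gaussian width).** Fix any $m$ positions, with repetitions allowed, and let $G=\sum_ig_i\,e_{l_i}e_{t_i}^T$. Then
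$$
\mathbb E\sup_{Z\in\mathcal F}|\langle G,Z\rangle|\le C\Lambda^{7/2}\sqrt{p\bar m}.
$$

*Proof.* *1) The set $\mathcal T$.* The supremum over $\mathcal T$ is at most
$$
\|GQ_\star\|_F+\sqrt R\max_k\|(P_\star GF)(:,k)\|_2 .
$$
The first term has second moment at most $mb/n=pbs$. Each column in the second term is a Gaussian vector with second moment at most $pa$. So the expectation is at most $\sqrt{pbs}+C\sqrt{\Lambda paR}$. This suffices because $m_{\rm stat}\le m_{\rm comp}$.

*2) Grouping the channels.* Let $k_l$ be the number of samples in channel $l$. Group the sampled channels by the value of $\lfloor\log_2k_l\rfloor$, which gives at most $C\Lambda$ groups. For a group $I$, put
$$
j=|I|,\qquad m_I=\sum_{l\in I}k_l,\qquad p_I=\frac{m_I}{sn},\qquad\bar k=\frac{2m_I}j .
$$
Then $k_l\le\bar k$ for $l\in I$. Since $\sum_I\sqrt{p_I}\le C\sqrt{\Lambda p}$, it suffices to prove
$$
\mathbb E\sup_Z|\langle G_I,Z_I\rangle|\le C\Lambda^3\sqrt{p_I\bar m}, \tag{8}
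$$
over $\mathcal K$ when $\bar m=m_{\rm comp}$ and over $\mathcal B$ when $\bar m=m_{\rm stat}$. In both cases we use
$$
|\langle G_I,A_IB\rangle|\le\|A_I\|_F\|G_IB^H\|_F. \tag{9}
$$

*3) The set $\mathcal K$.* A Gram factorization of the block matrix in (4), together with (9), gives
$$
|\langle G_I,K_I\rangle|^2\le2\operatorname{tr}(T_jG_I^HG_I).
$$
The matrix $\mathbb E\,G_I^HG_I$ is diagonal with trace $m_I$. It contributes at most $m_Ib/n=p_Ibs$ to the trace.

Let $\Gamma=F^H(G_I^HG_I-\mathbb E\,G_I^HG_I)F$. The rows of $G_IF$ are independent, and their entries are Gaussian with variance at most $\bar k/n$. So each entry of $\Gamma$ is a sum of $j$ independent centered variables of subexponential norm at most $C\bar k/n$. By Bernstein's inequality,
$$
\mathbb E\max_{k,k'}|\Gamma(k,k')|\le C\Lambda\sqrt j\,\bar k/n .
$$
Multiplying by $|T_j|_1\le R\sqrt{aj/s}$ gives $C\Lambda p_IR\sqrt{as}$. Jensen's inequality now yields (8).

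*4) The set $\mathcal B$.* With $M=U\Sigma Y^H$ and $\lambda$ as in Lemma 1, write $PMQ=AB$, where now
$$
A=PU(\Sigma+\lambda),\qquad B=\Sigma(\Sigma+\lambda)^{-1}Y^HQ=(\Sigma+\lambda)^{-1}U^HMQ .
$$
Then $\|A_I\|_F\le2$, the columns of $B$ have squared norm at most $b/n$, and $\|B\|_{\mathcal A}^2\le Raj/s$. For a row vector $\beta$, define
$$
[\beta]^2=\sum_{i:\,l_i\in I}|\beta(t_i)|^2+\frac{\bar k}n\|\beta\|_{\mathcal A}^2,\qquad
\Xi=\sup_{[\beta]\le1}\|G_I\beta^H\|_2 .
$$
By (2), the rows $\beta_q$ of $B$ satisfy $\sum_q[\beta_q]^2\le p_I(bs+2aR)$. So the right side of (9) is at most $2\Xi\sqrt{p_I(bs+2aR)}$. It remains to show that $\mathbb E\,\Xi\le C\Lambda$.

Call $v\in\mathbb C^j$ *flat of size $u$* if it has exactly $u$ nonzero entries, all in $u^{-1/2}\{\pm1,\pm\imath\}$. There are at most $(4s)^u$ such vectors. The $u$-th largest modulus among the entries of $x\in\mathbb C^j$ is at most $\sqrt{2/u}\max_{v\text{ flat}}|v^Hx|$. Hence
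$$
\Xi\le C\sqrt\Lambda\max_{v\text{ flat}}\Xi_v,\qquad\Xi_v=\sup_{[\beta]\le1}|v^HG_I\beta^H| .
$$
The second term of $[\beta]^2$ gives $\Xi_v\le\sqrt{n/\bar k}\,\|v^HG_IF\|_\infty$, so $\mathbb E\,\Xi_v\le C\sqrt\Lambda$. The first term shows that $\Xi_v$ is a $u^{-1/2}$-Lipschitz function of $g$. By Gaussian concentration,
$$
\Pr\big(\max_v\Xi_v>C\sqrt\Lambda+x\big)\le\sum_{u\ge1}(4s)^ue^{-ux^2}.
$$
Thus $\mathbb E\max_v\Xi_v\le C\sqrt\Lambda$, which completes the proof. $\blacksquare$

We use the following consequence of [23, Theorem 1] for the squared loss. Let $\mathcal G$ be a class of real functions with $h^2\le B$ for all $h\in\mathcal G$. Define its worst-case Rademacher complexity
$$
\mathfrak R=\sup_{x_1,\dots,x_m}\mathbb E\sup_{h\in\mathcal G}\frac1m\Big|\sum_i\epsilon_ih(x_i)\Big|,
$$
where the $\epsilon_i$ are independent signs. For $m\ge2$ independent and identically distributed points, with probability at least $1-\beta$, every $h\in\mathcal G$ satisfies
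$$
\mathbb Eh^2\le C\Big(\frac1m\sum_ih(x_i)^2+\mathfrak R^2\log^3m+\frac{B\log(1/\beta)}m\Big). \tag{10}
$$

**Lemma 6 (Sampling inequalities).** There is an absolute constant $C_1$ with the following property. Let $0<\theta\le1$ and $m\ge C\theta^{-2}\bar m\Lambda^{10}$. Each of the following statements holds with probability at least $1-(sn)^{-2}$:
$$
\|Z\|_F\le C_1\|Z\|_\Omega+\theta\alpha\qquad\text{for all }\alpha\ge0\text{ and }Z\in\alpha\mathcal F;
$$
$$
\sup_{Z\in\mathcal F}|\langle G,Z\rangle|\le C\Lambda^4\sqrt{p\bar m}.
$$

*Proof.* Apply (10) to the functions $h(l,t)=\sqrt{sn}\operatorname{Re}Z(l,t)$ with $Z\in\mathcal F$. Rademacher averages are at most a constant times Gaussian averages, so Lemma 5 gives $\mathfrak R^2\le C\Lambda^7\bar m/m$. Lemma 5 with all positions equal shows that we may take $B=C\Lambda^7\bar m$. Adding (10) for $Z$ and for $\imath Z$ yields
$$
\|Z\|_F^2\le C\|Z\|_\Omega^2+C\Lambda^{10}\bar m/m\qquad(Z\in\mathcal F).
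$$
The first statement follows by scaling.

For the second, condition on the positions. The supremum is a seminorm of $g$, so its Lipschitz constant is at most a constant times its mean. Gaussian concentration and Lemma 5 give the bound. $\blacksquare$

## Appendix D. Proof of Theorem 3

Let $m'=ms'/s$. Since $s'\le2s/a$ and $s'\le r^2$,
$$
\frac{m'}{r\sqrt{s'}}\le\varepsilon^4,\qquad m'\le\varepsilon^4r^2,\qquad r^{-1/2}\le\varepsilon<1. \tag{11}
$$
A union bound gives $\Pr(\mathcal E^c)\le m'^2/(2N)\le r^{-2}$.

*1) Hermite expansion.* In the values of the active samples, define polynomials $H_{\alpha,\beta}$ by
$$
\exp\sum_i(w_iy_i+w_i'\bar y_i-w_iw_i')=\sum_{\alpha,\beta}\frac{w^\alpha w'^\beta}{\alpha!\,\beta!}H_{\alpha,\beta}(y). \tag{12}
$$
Given the positions, they are orthogonal under $\mathbb P_0$, with squared norms $\alpha!\beta!\ge1$. Let $\mu_{\alpha,\beta}$ be the expectation of $H_{\alpha,\beta}$ under the planted model, given the positions. Set it to zero if $(\alpha,\beta)$ involves an inactive sample.

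By Cauchy–Schwarz and $\Pr(\mathcal E)\ge1/2$, it suffices to show that
$$
\sum_{1\le|\alpha|+|\beta|\le D}\mathbb E\big[\mathbf 1_{\mathcal E}|\mu_{\alpha,\beta}|^2\big]\le8D^8\varepsilon, \tag{13}
$$
where the expectation is over unconditioned positions.

Fix $(\alpha,\beta)$ of total degree $T$. View $y^\alpha\bar y^\beta$ as a product of $T$ *legs*, of which $d_i=\alpha_i+\beta_i$ belong to sample $i$. Suppose $u$ samples occur, and $u_1$ of them have $d_i=1$. A sample and its legs are *heavy* if $d_i\ge4$, and *light* otherwise. Let $T_h$ be the number of heavy legs.

The polynomial $H_{\alpha,\beta}$ transforms under phase rotations as $y^\alpha\bar y^\beta$ does. Therefore, when all $u$ samples are active,
$$
\mu_{\alpha,\beta}=\Big(\mathbb E\prod_iv_{l_i}^{\alpha_i-\beta_i}\Big)\,\mu',\qquad
\mu'=\mathbb E\,H_{\alpha,\beta}\big((x(t_i))_i\big).
$$
The first factor depends only on the channels and the second only on the times. We replace $\mathcal E$ by the weaker condition $\mathcal E'$ that these $u$ times are distinct modulo $N$. The two factors can then be averaged independently.

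*2) The channels.* The first factor is $0$ or $1$. It vanishes unless every sample with $d_i=1$ shares its channel with another of the $u$ samples. In that case the samples occupy at most $u-u_1/2$ channels. There are at most $T^T$ ways to partition them by channel. So the probability that all are active and the factor is nonzero is at most
$$
(s'/s)^u\,T^T\,s'^{-u_1/2}. \tag{14}
$$

*3) The times.* The vector $(x(t_i))_i$ is $r^{-1/2}$ times a sum of $r$ independent copies of $(Y_i)_i$, where $Y_i=\xi e^{\imath2\pi ht_i/N}$. Taking expectations in (12) and applying the moment–cumulant formula gives
$$
\mu'=\sum_\pi r^{|\pi|-T/2}\prod_{B\in\pi}\kappa_B .
$$
The sum is over the at most $T^T$ partitions of the legs into blocks. Here $\kappa_B$ is the joint cumulant of the variables $Y_i$ and $\bar Y_i$ attached to the legs of $B$. The one exception is a pair $(Y_i,\bar Y_i)$, for which $\kappa_B=0$ because of the term $-w_iw_i'$ in (12). All the variables are unimodular, so $\prod_B|\kappa_B|\le T^{2T}$.

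A set of legs has a *charge* $\lambda\in\mathbb Z^u$, where $\lambda_i$ counts its legs $Y_i$ minus its legs $\bar Y_i$. The product of these legs has mean $1$ if
$$
\sum_i\lambda_i=0\quad\text{and}\quad\sum_i\lambda_it_i\equiv0\pmod N,
$$
and mean $0$ otherwise. Call the set a *relation* if both conditions hold and $\lambda\ne0$. On $\mathcal E'$, every relation has $\|\lambda\|_1\ge4$.

Call a block *light* if it has fewer than four heavy legs. We claim that a light block with $\kappa_B\ne0$ contains a relation. If it does not, all the joint moments of its legs agree with those obtained when the $Y_i$ are independent and uniform on the circle. Its cumulant then vanishes unless all its legs belong to one sample and have total charge zero. A light block on one sample has at most three legs. So it must be a pair $(Y_i,\bar Y_i)$, for which $\kappa_B=0$. This proves the claim.

Fix a partition $\pi$ with $q$ light blocks, so that $|\pi|\le q+T_h/4$. If $\pi$ contributes and $\mathcal E'$ holds, each light block contains a relation. There are at most $2^T$ ways to choose one subset from each light block.

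Each chosen charge has $\|\lambda\|_1\ge4$, so it is nonzero at some light sample. There $|\lambda_i|\le3<N$. A light sample appears in at most three blocks. Pick a charge and such a coordinate, discard the at most two other charges that are nonzero there, and repeat. This produces at least $q/3$ charges in triangular form, which are linearly independent modulo the prime $N$.

The times are independent and uniform modulo $N$. So the chosen congruences all hold with probability at most $N^{-q/3}\le r^{-2q}$. Cauchy–Schwarz over the partitions now gives
$$
\mathbb E\big[\mathbf 1_{\mathcal E'}|\mu'|^2\big]\le2^TT^{6T}\max_\pi r^{2|\pi|-T-2q}\le2^TT^{6T}\,r^{T_h/2-T}. \tag{15}
$$

*4) Summation.* The power of $r$ in (15) is a product of $r^{-d_i}$ over the light samples and $r^{-d_i/2}$ over the heavy ones.

An index $(\alpha,\beta)$ of degree $T$ is specified by two choices. The first is a partition of the $T$ legs by sample, with a choice of conjugation for each leg; there are at most $(2T)^T$ of these. The second is the list of samples, for which there are at most $m^u$ possibilities.

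Multiply $m^u$ by (14) and (15). By (11), each sample then contributes a factor of at most $\varepsilon^{d_i}$:

- If $d_i=1$, the factor is $m'/(r\sqrt{s'})\le\varepsilon^4$.
- If $d_i\in\{2,3\}$, it is $m'r^{-d_i}\le\varepsilon^4$.
- If $d_i\ge4$, it is $m'r^{-d_i/2}\le\varepsilon^4(r^{-1/2})^{d_i-4}\le\varepsilon^{d_i}$.

The terms of degree $T$ in (13) therefore sum to at most $(4T^8\varepsilon)^T$. Since $4D^8\varepsilon\le1/2$, the sum over $1\le T\le D$ is at most $8D^8\varepsilon$. $\blacksquare$
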